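# A Short Proof of Exponential Active Learning for Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman showed that a smooth hypothesis class with $m$ parameters has limiting disagreement coefficient at most $2m^{3/2}$, and is therefore actively learnable at an exponential rate. We prove this theorem with one change of variables and one maximal determinant. The shorter argument gives the sharp bound $2m$, which Friedman conjectured. We also make explicit the conventions on which the theorem depends, and deduce the learning rate without any assumption on the VC dimension.

## 1 Introduction

When examples are cheap and labels are expensive, a learner can save by choosing which examples to label. Balcan, Hanneke and Wortman [BHW08] showed that for many natural classes the saving is asymptotically exponential.

Friedman [Fri09] explained this by smoothness. His main theorem bounds the limiting disagreement coefficient of a smooth $m$-parameter class by $2m^{3/2}$. The proof cuts a neighborhood of the decision boundary into small cells and approximates the boundary and the density in each. It then applies John's ellipsoid theorem and lets the cells shrink with the error. Friedman gave an example with coefficient $2m$ and conjectured that this is the worst case. The only other proof we know is that of Mahalanabis [Mah11]. He keeps Friedman's argument, adds an average over the sphere, and obtains $2m\sqrt{\pi/(2-2/m)}$ for $m\ge2$, leaving the sharp constant open.

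In this paper we dispense with the cells, the tangent planes, John's theorem and the spherical average, and we obtain $2m$.

The idea is to trap every nearly correct hypothesis between two fixed sets, one slightly smaller than the target and one slightly larger. A single limit formula measures both the errors of the hypotheses and the errors of these two sets.

Both tools are classical. Magnifying a neighborhood of a boundary and applying dominated convergence is a standard way to differentiate a measure; see Khmaladze and Weil [KW13]. The basis of maximal determinant is due to Auerbach. It is known in learning theory as a barycentric spanner [AK04], and our use of it is the one familiar from $\ell_1$ well-conditioned bases and sensitivity bounds [Woo14, LS10]. We prove what we need of both.

Section 2 fixes notation, Section 3 contains the theorem and its proof, and Section 4 concludes. The appendices give the learning algorithm and examples showing why the assumptions must be read with care.

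## 2 Active Learning

Let $D$ be a distribution on an instance space $X$, with probabilities denoted by $P$. A hypothesis is a subset of $X$, and labels are given by an unknown target $c^*$ in a class $C$. Write

$$err(c)=P[c\,\Delta\,c^*],\qquad B_r=\{c\in C: err(c)\le r\}.$$

The learner sees an infinite i.i.d. sequence from $D$ and may ask for the label of any term.

**Definition 1 ([BHW08])** *The problem $(C,D)$ has sample complexity $S(\epsilon,\delta,c^*)$ if one algorithm has the following property for all $c^*\in C$, $\epsilon\in(0,1/2)$ and $\delta\in(0,1/4)$. Given $\delta$ and a budget of $t>S(\epsilon,\delta,c^*)$ labels, it returns a classifier of error at most $\epsilon$ with probability at least $1-\delta$.*

**Definition 2 ([BHW08])** *The problem is actively learnable at an exponential rate if one can take $S=\gamma\,\mathrm{polylog}(1/(\epsilon\delta))$, where $\gamma=\gamma(c^*,D)$ is finite.*

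For $V\subseteq C$, let $DIS(V)$ be the set of points that belong to some but not all members of $V$. The limiting form of Hanneke's disagreement coefficient [Han07] is

$$\overline\theta_{c^*}=\limsup_{r\to0}\frac{P[DIS(B_r)]}{r}.$$

Throughout, $\|\cdot\|$ is the maximum norm.

## 3 Smooth Hypothesis Classes

The substance of the theorem is a bound on $\overline\theta_{c^*}$. Friedman passes from this bound to a learning rate through Hanneke's analysis of the algorithm of [CAL94]. That analysis needs finite VC dimension [Han11], which the theorem does not assume. We use the following lemma instead. Its proof, a grid search, is in Appendix A.

**Lemma 3** *Let $C=\{c(h):h\in H\}$ with $H\subseteq\mathbb R^m$ open. Suppose that for every target $c(h^*)$ there is $A\ge1$ such that, for all $h\in H$ and $r>0$,*

$$A^{-1}\min(1,\|h-h^*\|)\le err(c(h))\le A\|h-h^*\|,\qquad P[DIS(B_r)]\le Ar.$$

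*Then $(C,D)$ is actively learnable at an exponential rate.*

### 3.1 Smooth Euclidean Domains

Let $X\subset\mathbb R^n$ and $H\subseteq\mathbb R^m$. A function $f$ defines hypotheses and their zero sets by

$$c(h)=\{x\in X:f(x,h)\le0\},\qquad Z(h)=\{x\in X:f(x,h)=0\}.$$

**Assumption 1** *For each $h\in H$:*

- *Transversality: $\nabla_xf(x,h)\ne0$ on $Z(h)$, and $Z(h)\cap\partial X$ has $(n-1)$-dimensional measure zero (is empty, if $n=1$).*
- *Non-degeneracy: for every nonzero $v\in\mathbb R^m$ there is $x\in Z(h)\setminus\partial X$ with $\nabla_hf(x,h)\cdot v\ne0$.*
- *Clone free: if $h_k\in H$ and $P[c(h_k)\,\Delta\,c(h)]\to0$, then $h_k\to h$.*

These are Friedman's three conditions in the form in which his proof uses them. His printed wording is looser in three respects. Appendix B shows that each of the looser readings makes the bound $2m^{3/2}$ false.

First, he states transversality on $\partial c(h)$, but applies it at every zero of $f(\cdot,h)$.

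Second, he treats the density as nearly constant on both sides of the decision boundary, which disregards the edge of $X$. Our two references to $\partial X$ say that the edge may be disregarded. They have no effect when $Z(h)$ lies in the interior of $X$.

Third, he explains clone-freeness as uniqueness that persists in the limit, and uses it that way, but his formula only forbids $c(h')=c(h)$ for $h'\in\overline H\setminus\{h\}$. That formula implies ours when $H$ is bounded, $f$ is continuous on $X\times\overline H$ with null zero sets, and sets that agree almost everywhere count as equal. Indeed, dominated convergence then makes $h'\mapsto P[c(h')\,\Delta\,c(h)]$ continuous on the compact set $\overline H$, and its only zero is $h$.

The proof rests on a simple picture. To first order, the error of $c(h)$ is the $L^1$ norm of the displacement of the boundary. These displacements form an $m$-dimensional space, and the unit ball of such a space is dominated pointwise by one function of integral $m$. The boundary can move to either side, which gives $2m$.

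**Theorem 4** *Suppose that:*

1. *$X\subset\mathbb R^n$ is compact and full dimensional.*
2. *$H\subseteq\mathbb R^m$ is open.*
3. *$D$ has a continuous density $p>0$ on $X$.*
4. *$C=\{c(h):h\in H\}$, where $f$ is $C^1$ on a neighborhood of $X\times H$.*
5. *Assumption 1 holds.*

*Then every $c^*\in C$ satisfies*

$$\overline\theta_{c^*}\le 2m\le 2m^{3/2},$$

*and $(C,D)$ is actively learnable at an exponential rate.*

Translate $H$ so that $c^*=c(0)$, and put $g=f(\cdot,0)$, $a=\nabla_hf(\cdot,0)$ and $Z=Z(0)$. For a function $w$ on $X$, let

$$c[w]=\{x\in X:g(x)\le w(x)\}.$$

This set grows with $w$, and $c[0]=c^*$. Since $f$ is $C^1$ and $X$ is compact,

$$c(h)=c[u_h],\quad\text{where}\quad u_h=g-f(\cdot,h)=-a\cdot h+o(\|h\|)\ \text{ uniformly on }X.\tag{1}$$

**Lemma 5** *There is a finite measure $\mu$ on $Z$, positive on every neighborhood of every point of $Z\setminus\partial X$, such that*

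$$\frac{err(c[t_kw_k])}{t_k}\longrightarrow\int|w|\,d\mu$$

*whenever $0<t_k\to0$ and the continuous functions $w_k$ converge uniformly on $X$ to $w$.*

**Proof:** By the inverse function theorem, near each point of $Z$ we may replace one Cartesian coordinate by $s=g(x)$ and keep the other $n-1$, which we call $y$. Cover $Z$ by finitely many such charts. Choose continuous functions $\rho_i\ge0$, compactly supported in these charts, with sum $1$ near $Z$. Up to a null set, $c[t_kw_k]$ errs exactly where $g$ lies between $0$ and $t_kw_k$. As $X$ is compact, $\sum_i\rho_i=1$ on this set for large $k$.

Write the $i$th chart as $x=\Phi(y,s)$, and let $q=((\rho_ip)\circ\Phi)\,|\det\Phi'|$, extended by zero, be the density of $\rho_i\,dD$ in these coordinates. It is bounded and has compact support. It is continuous at $(y,0)$ unless $\Phi(y,0)\in\partial X$, hence for almost every $y$. After the substitution $s=t_k\tau$, this chart's share of $err(c[t_kw_k])/t_k$ is

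$$\iint q(y,t_k\tau)\,\mathbf 1\big[\tau\text{ is between }0\text{ and }w_k(\Phi(y,t_k\tau))\big]\,d\tau\,dy\ \longrightarrow\ \int q(y,0)\,|w(\Phi(y,0))|\,dy .$$

The limit holds by dominated convergence: the integrands are uniformly bounded, vanish outside a fixed bounded set, and converge almost everywhere. Let $\mu$ be the sum, over the charts, of the images of $q(y,0)\,dy$ under $y\mapsto\Phi(y,0)$. Near any point of $Z\setminus\partial X$ some $\rho_ip$ is positive, which gives the positivity of $\mu$. ■

**Proof of Theorem 4:** By non-degeneracy, $N(v)=\int|a\cdot v|\,d\mu$ is a norm on $\mathbb R^m$. We claim that

$$err(c(h))/N(h)\to1\quad\text{as }h\to0.\tag{2}$$

Any sequence of nonzero $h_k\to0$ has a subsequence along which $h_k/N(h_k)$ tends to some $v$ with $N(v)=1$. Along it, Lemma 5 with $t_k=N(h_k)$ and $w_k=u_{h_k}/t_k\to-a\cdot v$ shows that the ratio tends to $N(v)=1$. This proves (2).

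Next choose $v_1,\dots,v_m$ with $N(v_i)=1$ so as to maximize $|\det(v_1,\dots,v_m)|$. They form a basis. If $h=\sum_i\beta_iv_i\neq0$, then replacing $v_i$ by $h/N(h)$ multiplies the determinant by $\beta_i/N(h)$, so $|\beta_i|\le N(h)$. Hence the function $w=\sum_i|a\cdot v_i|$ satisfies

$$|a\cdot h|\le N(h)\,w\ \text{ on }X,\qquad\int w\,d\mu=m.\tag{3}$$

Now let $r\to0$. By clone-freeness, the parameters $h$ with $c(h)\in B_r$ tend uniformly to $0$, so by (2) they satisfy $N(h)\le r+o(r)$. By (1) and (3), they all satisfy $|u_h|\le rw_r$, where $w_r=w+\eta_r$ for suitable constants $\eta_r\to0$. Thus every member of $B_r$ lies between $c[-rw_r]$ and $c[rw_r]$, and Lemma 5 gives

$$P[DIS(B_r)]\le err(c[-rw_r])+err(c[rw_r])=(2m+o(1))\,r.$$

So $\overline\theta_{c^*}\le2m$.

Finally, Lemma 3 applies. Its bounds on $err(c(h))$ hold near $0$ by (2), and elsewhere because the error is at most $1$ and, by clone-freeness, bounded away from $0$. Its last bound follows from $\overline\theta_{c^*}<\infty$ and $P\le1$. ■

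Friedman's example shows that $2m$ cannot be lowered. Take the uniform distribution on $[0,1]$, and let $c(h)$ consist of $m$ short disjoint intervals with fixed interior centers and lengths $h_i$. Then $err(c(h))=\sum_i|h_i-h_i^*|$, and for small $r$ each interval contributes $2r$ to $P[DIS(B_r)]$.

### 3.2 Piecewise Smoothness, Clones and Manifolds

Friedman follows his main theorem with variants (his Theorems 6 and 7). The bound on the coefficient extends in the same three directions, in the following precise forms.

*Corners.* Let $f$ be continuous, with $|u_h|\le L\|h\|$ for small $h$, and $C^1$ near $(z,0)$ for every $z\in Z$ outside a closed set $\Sigma\subseteq Z$. Suppose that Assumption 1 holds at $h=0$ with $Z\setminus\Sigma$ in place of $Z$. Suppose also that for each $\eta>0$, some open $U\supseteq\Sigma$ has $P[U\cap\{|g|\le t\}]\le\eta t$ for all small $t$. Rectangles are an example. Then again $\overline\theta_{c^*}\le2m$.

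To see this, fix $m$ points of $Z\setminus(\Sigma\cup\partial X)$ at which the vectors $a$ are independent. Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ near these points and near $Z\setminus U$, and compactly supported among the $x\notin\Sigma$ for which $f$ is $C^1$ near $(x,0)$. Lemma 5 and (1)–(3) hold for the measure $\chi\,dD$ on its support, and passing to this measure only decreases errors. So $DIS(B_r)$ has $\chi\,dD$-mass at most $(2m+o(1))r$, and $\|h\|\le Ar$ on $B_r$ for small $r$. The latter statement does not involve $\chi$, so $A$ can be fixed independently of $\eta$. It gives $DIS(B_r)\subseteq\{|g|\le LAr\}$, so the remaining mass is at most $\eta LAr$ for small $r$. Let $\eta\to0$.

*Clones.* Suppose that $c^*$ has $\ell$ parameters, each transversal and non-degenerate, and that $err(c(h_k))\to0$ forces $h_k$ to approach this finite set. Since $DIS(B_r)=\bigcup_{c\in B_r}c\,\Delta\,c^*$, applying the proof at each parameter gives $\overline\theta_{c^*}\le2m\ell$. The factor $\ell$ is absent from [Fri09], but Example 4 below shows that it cannot be dropped.

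*Manifolds.* The proof of the bound uses one chart of $H$ and finitely many charts around $X$. It is unchanged when $H$ is an $m$-dimensional $C^1$ manifold without boundary and $X$ is a compact subset of a $C^1$ manifold, with the assumptions read in charts.

## 4 Conclusions

Near a smooth target, the error is asymptotically a norm on the parameters, and a basis of maximal determinant for that norm bounds the whole region of disagreement. This proves Friedman's theorem with the constant he conjectured. The argument does not say how small $r$ must be for the limit to be accurate; that would require quantitative versions of the assumptions.

## A Proof of Lemma 3

We refine a grid, sampling from the region of disagreement as in [CAL94, BBL06]. Given the budget $t$, let $k=\lfloor t^{1/6}\rfloor$ and start at any fixed $h_0\in\mathbb R^m$. For $j=1,\dots,k$, put

$$V_j=H\cap\{h_{j-1}+k^{-j}z:\ z\in\mathbb Z^m,\ \|z\|\le k^2\},\qquad R_j=DIS(\{c(h):h\in V_j\}).$$

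Label the next $k^5$ fresh examples that fall in $R_j$, and let $h_j\in V_j$ make the fewest mistakes on them. If $P[R_j]=0$, take any $h_j\in V_j$; if $V_j$ is empty, stop with any output. Return $c(h_k)$.

Let $k>5A^3$ be so large that $\|h_0-h^*\|\le k$ and $H$ contains the closed ball of radius $1/k$ about $h^*$. Suppose that $\|h_{j-1}-h^*\|\le k^{2-j}$, as holds for $j=1$. Then $V_j$ contains a point $h'$ within $k^{-j}$ of $h^*$. All its points are within $2k^{2-j}$ of $h^*$, so $P[R_j]\le2A^2k^{2-j}$.

By Hoeffding's inequality, except with probability $2(2k^2+1)^me^{-2k}$, every empirical error rate in this round is within $k^{-2}$ of the error conditional on $R_j$. Since $c(h_j)$ and $c(h')$ agree outside $R_j$,

$$err(c(h_j))\le err(c(h'))+2k^{-2}P[R_j]\le5A^2k^{-j}.$$

Hence $\min(1,\|h_j-h^*\|)\le5A^3k^{-j}<k^{1-j}\le1$, and the induction continues.

The output therefore has error at most $5A^2k^{-k}$, except with probability $2k(2k^2+1)^me^{-2k}$. Both numbers are at most $e^{-k}$ once $k$ exceeds a constant depending on the target. So $\gamma\log^6(1/(\epsilon\delta))$ labels suffice. ■

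## B Examples Concerning Assumption 1

Each example meets the hypotheses printed in [Fri09, Theorem 4], with $\partial c(h)$ taken relative to $X$, and yet has $\overline\theta_{c^*}>2m^{3/2}$. Each fails just one clause of Assumption 1. The distribution is uniform and the target is $c(0)$.

**Example 1: a singular zero inside the target.** Let $X=[-2,2]$, $H=(-\frac12,\frac12)$ and

$$f=(x-1-h)\big((x-h)^2-h^4\big).$$

Then $c(h)$ is $[-2,1+h]$ with a hole of radius $h^2$ at $h$, and its error is $(|h|+2h^2)/4$. As $h$ ranges over $[-t,t]$, the endpoint and the hole each sweep out a length $2t+o(t)$. So $m=1$ and $\overline\theta_{c^*}=4$.

**Example 2: a boundary running along $\partial X$.** Let $X=[0,1]\times[0,2]$, $H=(-\frac19,\frac19)^3$, $Q_h=h_1+h_2x_1+h_3x_1^2$, $0<\lambda<1$ and

$$f=(x_2-Q_h)(1+\lambda^3Q_h-x_2).$$

The error is $\frac12\int_0^1(\max(Q_h,0)+\lambda^3|Q_h|)\,dx_1$. For small $r$ and any $b\in[0,1]$, the choice $Q_h=\frac{r}{2\lambda^3}(\lambda^2-(x_1-b)^2)$ has error at most $r$. Thus $DIS(B_r)$ contains the strip $0<x_2\le r/(2\lambda)$. So $m=3$ and $\overline\theta_{c^*}\ge1/(4\lambda)$, which is arbitrarily large.

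**Example 3: non-degeneracy only on $\partial X$.** Let $X=[0,\pi]\times[-1,1]$, $H=(-\frac14,\frac14)$ and

$$f=\big(x_2-|h|^{3/2}\sin(x_1+\ln^2|h|)\big)(1+x_1-x_2-h),$$

with the oscillating term set to $0$ at $h=0$. This function is $C^1$. At $h=0$ non-degeneracy is witnessed only by the corner $(0,1)$. The error is $(1+o(1))|h|^{3/2}/\pi$. The phase runs through a full period while $|h|$ changes by a factor $1+o(1)$, so the curves with $|h|\le t$ fill a strip of half-width $(1-o(1))t^{3/2}$. So $m=1$ and $\overline\theta_{c^*}=\pi$.

**Example 4: a limiting clone.** Let $X=[-2,2]$, $H=(-\frac\pi2,\frac\pi2)$, $\alpha=\sin h\cos^3h$, $\beta=\sin^3h\cos h$ and

$$f=(x+1-\alpha)(x-1-\beta)(2+\cos h-x).$$

On $H$ the curve $(\alpha,\beta)$ is injective with nonzero derivative, and $c(h)=[\alpha-1,\beta+1]$ has error $(|\alpha|+|\beta|)/4$. The sets $c(\pm\frac\pi2)=[-1,1]\cup\{2\}$ are not literally clones of $c(0)$. Within $B_r$, parameters near $0$ move the left endpoint by $(4-o(1))r$ in either direction, and parameters near $\pm\frac\pi2$ do the same for the right endpoint. So $m=1$ and $\overline\theta_{c^*}=4$.

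If we delete the last factor of $f$ and take $H=(-1,2)$, the target has exactly two parameters, $0$ and $\frac\pi2$, and the coefficient is again $4$.
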